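# Adaptive Estimation of Sparse Signals Without a Prior: A Dimension-Free Oracle Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal policies for allocating sensing effort to a sparse signal assume a known prior. This paper shows that the prior can be dispensed with, for squared error, component-wise Gaussian observations and an unrestricted number of stages. The benchmark is an oracle that knows the empirical distribution of the components and applies the best sequential rule to each of them. For every $\epsilon\in(0,1)$ we construct one policy that never exceeds its budget. On every signal in $\mathbb R^N$, its error is at most $1+\epsilon$ times that of the oracle with a fraction $1-\epsilon$ of the budget, plus a remainder. In units of the noise level of uniform sensing, the remainder is at most $C_\epsilon(M+k^2/N)$ whenever all but $k$ components lie in $M$ unit intervals. No component-wise policy can improve the order of either term. The same policy is asymptotically within a factor $1+O(\epsilon)$ of the Bayes-optimal error for i.i.d. spike-and-slab signals with any fixed slab of finite variance, provided that the nonzero fraction $p$ stays away from one and $Np\to\infty$. It is also asymptotically within $1+O(\epsilon)$ of the minimax error over $k$-sparse signals when $k\to\infty$ and $k/N\to0$. Both comparisons are against all adaptive schemes, including those that take arbitrary linear measurements.

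**Index Terms.** Adaptive sensing, sparse signals, resource allocation, compound decisions, oracle inequalities.

## I. Introduction

An adaptive sensor decides where to spend its remaining resources after looking at what it has already measured. For sparse signals, the value of doing so has been studied in two ways.

In the Bayesian approach [1]–[3], the signal has a known prior and the allocation is optimized against it. Wei and Hero [3] quantified the resulting gain over uniform sensing for Bernoulli–Gaussian signals with nonzero fraction $p$. For squared error on the support, the gain tends to $1/p$ at high signal-to-noise ratio (SNR). It grows at least as the square root of the SNR when $p\to0$ and $Np\to\infty$. Their policy needs both $p$ and the amplitude distribution, and its robustness is supported by simulations only.

In the frequentist approach, sequential thresholding procedures need no amplitude distribution, but their guarantees concern detection and support recovery [4]–[6]. For estimation, Arias-Castro, Candès and Davenport [7] showed that adaptation improves the worst-case error by at most a logarithmic factor. Neither approach says whether the optimal Bayesian performance is available on a given signal about which nothing is known.

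For uniform sensing, the corresponding question is Robbins' compound decision problem [8]. Jiang and Zhang [9] matched the oracle error up to a factor $1+o(1)$ when, for example, the amplitudes are $O(\sqrt{\log N})$ and the total oracle error is much larger than $\log^5N$. With no multiplicative slack, the optimal total regret over priors on a fixed interval is of order $(\log N/\log\log N)^2$ [10], [11]. Empirical Bayes stopping rules were studied for truncated sequential tests by Karunamuni [12]. Recent work treats empirical Bayes estimation after adaptive experiments [13], and the design of a new experiment from earlier studies [14]. The single-component stopping problem with a known prior is analyzed in [15]. To our knowledge, none of these gives a finite-sample oracle inequality for learning both the allocation and the estimator on an arbitrary signal.

This paper proves such an inequality (Theorem 1) and shows that its remainder has the optimal order (Theorem 2). For a $k$-sparse signal with arbitrary amplitudes, the remainder is $C_\epsilon(1+k^2/N)$. For a dense signal of bounded range it is a constant. Since no power of $\log N$ appears, the remainder is negligible throughout the regime $Np\to\infty$ of [3], however slowly $Np$ grows (Corollary 1). The same policy is nearly minimax without knowing the sparsity (Corollary 2), so one policy serves both approaches. It also retains the two high-SNR gains of [3], the first up to a factor $1+O(\epsilon)$ and the second in order (Corollary 3).

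The difficulty is that the distribution of the amplitudes must be learned from a small part of the budget, although it can matter at many scales. We learn it with a particle system that keeps roughly $\ell^4/c$ components in each amplitude cell of width $\ell$, where $c$ is the price of effort. This cost is summable over scales. The particles can miss some fine-scale variance. We show that such variance adds almost the same amount to the error of every affordable rule, so it does not affect the choice among rules.

Section II states the model. Section III describes the policy, and Section IV gives its guarantees. Section V concludes, and the appendices contain the remaining proofs.

## II. Problem formulation

The signal $\mathbf x\in\mathbb R^N$ is deterministic unless a prior is specified. As in [3], observing component $i$ with effort $\lambda>0$ returns
$$
y=x_i+n/\sqrt\lambda, \tag{1}
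$$
where $n$ is standard Gaussian and independent of the past. A *policy* chooses components and efforts sequentially, possibly at random, and returns $\hat{\mathbf x}$ after finitely many observations. Its total effort must be at most $N$ on every sample path. Its error is
$$
J(\mathbf x)=\mathbb E\|\hat{\mathbf x}-\mathbf x\|^2 .
$$
A general noise variance $\nu^2$ and budget $\Lambda$ reduce to this case by measuring amplitudes in units of $\nu\sqrt{N/\Lambda}$. The error on the support, which is the criterion of [3], is discussed in Section IV-D.

A *rule* $\pi$ observes a single component sequentially, possibly at random and with no budget. It spends total effort $\tau$ and returns an estimate $\delta$. Write $\mathbb E_x$ for expectation when the component equals $x$, and put
$$
R(\pi)=\sum_{i=1}^N\mathbb E_{x_i}(\delta-x_i)^2,\qquad T(\pi)=\frac1N\sum_{i=1}^N\mathbb E_{x_i}\tau .
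$$
The oracle error at average budget $b$ is
$$
J^*(\mathbf x,b)=\inf\{R(\pi):T(\pi)\le b\}\le N/b. \tag{2}
$$
For a distribution $G$, let $V(G,b)$ be the infimum of $\mathbb E(\delta-X)^2$ over rules with $\mathbb E\tau\le b$, where $X\sim G$. Then $J^*(\mathbf x,b)=NV(G_{\mathbf x},b)$, where $G_{\mathbf x}$ is the empirical distribution of $\mathbf x$.

This benchmark also bounds a much larger class of schemes. A *linear policy* sequentially observes $\langle\mathbf a,\mathbf x\rangle+n$ for vectors $\mathbf a$ of its choice, at effort $\|\mathbf a\|^2$. We constrain only its expected total effort. The following bound conditions on all components but one, as is done in [7].

**Proposition 1.** *If the components are i.i.d. with law $G$, every linear policy with expected effort at most $bN$ has expected error at least $NV(G,b)$.*

*Proof.* Given one component $X\sim G$, place it at a uniformly random position $i$ and draw the other components from $G$. To simulate a measurement $\mathbf a$, observe $X$ with effort $a_i^2$, multiply by $a_i$ and add the known terms. If $a_i=0$, simulate the noise. Returning $\hat x_i$ gives a rule whose mean effort and error are $1/N$ times those of the policy. ∎

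The cost of not knowing $G_{\mathbf x}$ will be measured by
$$
K(\mathbf x)=\min\Big\{M+\frac{k^2}{N}:\ \text{all but $k$ components lie in a union of $M\ge1$ unit intervals}\Big\}. \tag{3}
$$

## III. Effort allocation policies

Fix $0<\eta\le1/20$ and set $A=32/\eta^3$. The letter $C$ denotes constants that depend only on $\eta$ and $\epsilon$ and may change from line to line. Every step below takes fresh observations.

### A. Checking a tentative estimate

Define the truncated loss
$$
\psi_t(z)=\frac At\big(1-e^{-tz^2/A}\big),\qquad \frac{z^2}{1+tz^2/A}\le\psi_t(z)\le\min\Big\{z^2,\frac At\Big\}. \tag{4}
$$
A sequential check, in the spirit of tests of power one [16] and sequential thresholding [5], converts a bound on this loss into a bound on squared error.

The procedure $\mathrm{Check}(\delta,t,c)$ goes through $t_m=2^m\eta t$ for $m=0,1,\dots$

- If $t_m\le c^{-1/2}$, it observes $y$ with effort $t_m$. It returns $\delta$ if $|y-\delta|\le\sqrt{8/(\eta t_m)}$, and continues otherwise.
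- If $t_m>c^{-1/2}$, it returns one observation of effort $c^{-1/2}$.

Call its output $\delta^+$ and its effort $\sigma$. Note that $\sigma\le3c^{-1/2}$. The next lemma is proved in Appendix A.

**Lemma 1.** *For all $x,\delta\in\mathbb R$ and $t,c>0$, with $\psi=\psi_t(x-\delta)$,*
$$
c\,\mathbb E_x\sigma\le4\eta(\psi+ct),\qquad \mathbb E_x\big[(\delta^+-x)^2+c\sigma\big]\le(1+5\eta)\psi+4\eta ct .
$$

For a price $c\in[1/N,1/\eta]$, let $\mathcal F_c$ be the class of risk functions
$$
\rho(x)=\mathbb E_x[\psi_\tau(x-\delta)+c\tau]
$$
of rules with $\eta\le\tau\le Ac^{-1/2}$. Let $L(c)=\inf_{\rho\in\mathcal F_c}\sum_i\rho(x_i)$. For $b\le1$,
$$
\eta cN\le L(c)\le J^*(\mathbf x,b)+(b+2\eta)cN. \tag{5}
$$
For the upper bound, pad any rule to effort $\eta$ and cut it off at effort $Ac^{-1/2}$. When it is cut off, $\psi_\tau\le\sqrt c=c\tau/A$ whatever it returns.

### B. Learning a rule at a fixed price

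For $j\ge0$ let
$$
\ell_j=2^jc^{1/4},\qquad w_j=2^{-j/4}+\min\{\ell_j,1/\ell_j\}^{1/4},\qquad s_j=\lceil S\,16^j/w_j^2\rceil ,
$$
where $S\ge4$ is a large integer depending only on $\eta$. A *pilot* at price $c$ starts with weights $W_i=1$ and calls a component *live* while its weight is positive. For $j=\lceil\frac14\log_2N\rceil,\dots,1,0$ it does the following.

1. Observe every live component with effort $\ell_j^{-2}$. Label it by the cell of the grid $\ell_j\mathbb Z$ that contains the observation.
2. From the components with each label, draw $s_j$ times with replacement, with probabilities proportional to the weights. Redistribute their total weight in proportion to the number of times each was drawn.

Step 2 is the resampling step of a particle filter [17]. After level $0$, the pilot observes each live component with effort $\sqrt{W_i/c}$ and obtains $z_i$. It chooses $\hat\rho\in\mathcal F_c$ that minimizes $\sum_iW_i\rho(z_i)$ to within a factor $1+\eta$. This is a scalar stopping problem with a known finite prior. The choice can be made measurably from a countable subclass that is dense for locally uniform convergence.

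The output of the pilot is the rule of $\hat\rho$, followed by $\mathrm{Check}(\delta,\tau,c)$. The following guarantee is the core of the paper. It is proved in Appendices B–D.

**Proposition 2.** *There is $\theta_0\in(0,1)$, depending only on $\eta$, with the following property. If $c\in[1/N,1/\eta]$ and $\theta=K(\mathbf x)/(cN)\le\theta_0$, then*
$$
\mathbb E\sum_i\hat\rho(x_i)\le(1+7\eta)L(c),
$$
*and the expected effort of the pilot is at most $C\theta^{1/3}L(c)/c$.*

### C. The complete policy

It remains to find the right price and to respect the budget. Let $1/\epsilon\ge100$ be an integer, and set $\eta=\epsilon^3$ and $b=1-17\epsilon$. We use those prices $c_m=4\epsilon^{-1}(1+\epsilon)^{-m}$, $m\ge0$, that are at least $1/N$. If $N$ is below a constant depending on $\epsilon$, the policy returns uniform observations. Otherwise it proceeds as follows.

1. *Reserve.* Observe every component with effort $\epsilon$. If a later observation would exceed the total budget, or no candidate survives step 4, stop and return these observations.
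2. *Pilots.* In round $n=0,1,\dots$, run one new pilot at each of the prices $c_0,\dots,c_n$. Abort any pilot that would use more than $\epsilon N/9$. End this step when the prices run out or its total effort would exceed $\epsilon N$.
3. *Candidates.* Form all random mixtures of two pilot outputs, not necessarily distinct, whose prices are equal or consecutive. Use mixing probabilities that are multiples of $\epsilon^3$, and tag each mixture with the smaller price. Candidate 1 returns a single observation of effort $1/2$ and has tag $c_0$. Number the mixtures $2,3,\dots$ by increasing tag. For a candidate $\pi$ with tag $c$, let $\pi^+$ be $\pi$ followed by $\mathrm{Check}(\delta,1,c)$.
4. *Screening.* Run each $\pi^+$ on $\lceil N^{3/4}\rceil$ components drawn uniformly with replacement. Discard it as soon as its total effort would exceed $(b+5\epsilon)\lceil N^{3/4}\rceil$.
5. *Tournament.* Go through the survivors in decreasing order of their numbers, keeping a champion. The champion plays candidate $j$ on $n_j=\lceil\epsilon N/j^2\rceil$ components drawn in the same way. The one with the smaller estimated score, defined next, becomes the champion.
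6. *Estimation.* Apply $\pi^+$ for the final champion $\pi$ to every component.

The score of a candidate with tag $c$ is
$$
\Phi(\pi)=\sum_i\mathbb E_{x_i}\psi_1(\delta-x_i)+4\eta cN .
$$
By Lemma 1 and (4),
$$
R(\pi^+)\le(1+5\eta)\Phi(\pi),\qquad T(\pi^+)\le T(\pi)+4\eta\Big(\frac{R(\pi)}{cN}+1\Big). \tag{6}
$$
To estimate scores, let $\tilde\psi(z)=A-A\sqrt{A/(A-2)}\,e^{-z^2/(A-2)}$. This function is bounded and Lipschitz, and $\mathbb E\tilde\psi(z+n)=\psi_1(z)$ for standard Gaussian $n$. On each sampled component we run both contestants and take one further observation $y$ of effort $1$, which they share. The sum in $\Phi$ is estimated without bias by $N$ times the sample mean of $\tilde\psi(\delta-y)$.

## IV. Performance guarantees

### A. Oracle inequality for an arbitrary signal

**Theorem 1.** *For every $\epsilon\in(0,1)$ there is a constant $C_\epsilon$ such that, for every $N$, a policy depending only on $N$ and $\epsilon$ uses total effort at most $N$ and satisfies*
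$$
J(\mathbf x)\le(1+\epsilon)\,J^*(\mathbf x,1-\epsilon)+C_\epsilon K(\mathbf x)\qquad\text{for all }\mathbf x\in\mathbb R^N. \tag{7}
$$

*Proof.* Consider the policy of Section III-C. Write $R=J^*(\mathbf x,b)\le2N$ and $K=K(\mathbf x)$. We prove $J(\mathbf x)\le(1+27\epsilon)R+CK$, which gives (7) after decreasing $\epsilon$. Uniform observations have error $N$, so we may assume that $N$ is large.

*The budget.* Every run of a candidate $\pi^+$ uses effort at most $C\sqrt N$. A candidate with tag $c$ has number at most $C\log^4(2+cN)$. By the Chernoff bound, the following hold except with probability $\exp(-N^{1/4}/C)$.

- Screening is correct: it keeps every candidate with $T(\pi^+)\le b+4\epsilon$ and discards every candidate with $T(\pi^+)>b+6\epsilon$.
- The match against candidate $j$, whose mean effort is then at most $3n_j$, uses at most $4n_j$.
- Step 6 uses at most $(b+7\epsilon)N$.

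In that case steps 1, 2 and 4 use at most $\epsilon N$ each, and step 5 uses at most $7\epsilon N$. The total is at most $N$. The reserve is independent of the exceptional event and has error $N/\epsilon$. Also, every candidate has $R(\pi^+)\le CN$ by (6). At an additive cost $C$, we may therefore assume that screening is correct and that steps 5 and 6 are completed.

*The tournament.* On a component $x$, the outputs $\delta,\delta'$ of two contestants satisfy
$$
\big(\tilde\psi(\delta-y)-\tilde\psi(\delta'-y)\big)^2\le C\min\{1,(\delta-\delta')^2\}\le C\big(\psi_1(\delta-x)+\psi_1(\delta'-x)\big).
$$
Suppose that the scores in match $j$ are $\Phi$ and $\Phi+d$, with $d\ge0$. The estimate of $d$ has variance at most $Cj^2(2\Phi+d)$. If $d>\epsilon\Phi/j^2$, Chebyshev's inequality bounds the probability of choosing the worse contestant by $Cj^4/d$. So in all cases the winner has expected score at most $(1+\epsilon/j^2)\Phi+Cj^4$. Iterating and using (6), the expected final error, given steps 2–4, is at most
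$$
(1+3\epsilon)\Phi(\pi)+Cj^5 \tag{8}
$$
for every surviving candidate $\pi$ with number $j$. Candidate 1 survives and has score at most $3N$. Hence this conditional error is always at most $c_0N+C$.

*A good candidate.* Call a pilot at price $c$ *good* if it is not aborted and $\sum_i\hat\rho(x_i)\le(1+70\eta)L(c)$. By Lemma 1 and (5), its output satisfies
$$
R(\pi)+cN\,T(\pi)\le(1+\epsilon)R+(b+\epsilon)cN. \tag{9}
$$
Suppose that good outputs $\pi_0,\dots,\pi_n$ are available at prices $c_0,\dots,c_n$, where $c_n\ge\epsilon R/N$. By (9), $T(\pi_m)\le3/\epsilon$ for all $m\le n$. Moreover, $T(\pi_m)\le b+2\epsilon$ whenever $c_m\ge2R/(\epsilon N)$, and this includes $m=0$.

If no $\pi_m$ has $T(\pi_m)>b+2\epsilon$, take $\pi=\pi_n$. Otherwise let $m$ be the first such index. Some candidate $\pi$ that mixes $\pi_{m-1}$ and $\pi_m$ has $b+2\epsilon\le T(\pi)\le b+3\epsilon$. Since $(b+\epsilon)c_{m-1}\le(b+2\epsilon)c_m$, averaging (9) gives $R(\pi)\le(1+\epsilon)R$.

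In both cases we obtain a candidate $\pi$ with tag $c$ such that
$$
c_n\le c\le\max\Big\{c_n,\frac{2R}{\epsilon N}\Big\},\qquad T(\pi)\le b+3\epsilon,\qquad R(\pi)\le(1+\epsilon)R+c_nN .
$$
By (6), $T(\pi^+)\le b+4\epsilon$, so $\pi$ survives. Its score is at most $(1+2\epsilon)R+2c_nN$. The last term of (8) is at most $C\log^{20}(2+cN)\le\epsilon^2cN+C$. The conditional error is therefore at most
$$
(1+8\epsilon)R+3c_nN+C. \tag{10}
$$

*The prices reached.* Let $c_*=(\epsilon R+C_1K)/N$, where $C_1\ge1/\theta_0$ is a large constant. If $c_*>c_0$, the bound $c_0N+C$ finishes the proof. Otherwise let $n_*$ be the largest index with $c_{n_*}\ge c_*$.

For the analysis, run the pilots of all rounds, so that they are independent. By Proposition 2 and (5), a pilot at price $c_m$ with $m\le n_*$ has expected effort at most
$$
CC_1^{-1/3}(1+\epsilon)^{-(n_*-m)/3}N .
$$
For $C_1$ large, two applications of Markov's inequality show that it is good with probability at least $4/5$. Also, rounds $0,\dots,n_*-h$ have total mean effort at most $(\epsilon N/e)(1+\epsilon)^{-h/3}$.

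A sum of independent variables in $[0,B]$ with mean $\mu$ exceeds $t$ with probability at most $(e\mu/t)^{t/B}$. Here $t/B=9$, so step 2 fails to complete round $n_*-h$ with probability at most $(1+\epsilon)^{-3h}$.

For integers $0\le h\le n_*/2$, let $\mathcal E_h$ be the event that round $n_*-h$ is completed and that, by then, each of $c_0,\dots,c_{n_*-2h}$ has had a good pilot. Then
$$
\mathbb P(\mathcal E_h^c)\le(1+\epsilon)^{-3h}+\sum_{g>h}5^{-g}\le2(1+\epsilon)^{-3h}.
$$
Let $H$ be the least $h$ for which $\mathcal E_h$ occurs, or $\lfloor n_*/2\rfloor+1$ if there is none. Summing the tail gives
$$
\mathbb E(1+\epsilon)^{2H}\le1+2\epsilon(2+\epsilon)\sum_{h\ge0}(1+\epsilon)^{-h}\le6 .
$$
By (10), or by the bound $c_0N+C$ if no $\mathcal E_h$ occurs, the conditional error is at most
$$
(1+8\epsilon)R+3(1+\epsilon)^{2H+1}c_*N+C .
$$
Its expectation is at most $(1+27\epsilon)R+CK$. ∎

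Theorem 1 makes no assumption on the signal. Its constant remainder for bounded signals is consistent with the logarithmic lower bound of [10], which concerns uniform sensing without the slack $\epsilon$.

### B. Optimality of the remainder

Both terms of (3) are needed, even if the factor $1+\epsilon$ and the oracle's budget are replaced by arbitrary constants.

**Theorem 2.** *Let $1\le M\le N/2$ and $0\le k\le N/2$ be integers, and let $\gamma,b>0$. Every policy with observations (1) and budget $N$ satisfies*
$$
\sup_{\mathbf x}\big[J(\mathbf x)-\gamma J^*(\mathbf x,b)\big]\ge\frac M4+\frac{k^2}N ,
$$
*where the supremum is over signals with all but $k$ components in a union of $M$ unit intervals.*

*Proof.* Divide the components into $k$ singletons and $M$ groups of size at least $N/(4M)$. Denote the sizes by $n_g$, $g=1,\dots,M+k$. Give the members of group $g$ a common value drawn from $\mathcal N(gD,v)$, independently across groups.

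If group $g$ receives total effort $\lambda_g$, its posterior variance is $1/(v^{-1}+\lambda_g)$. By the Jensen and Cauchy–Schwarz inequalities,
$$
\mathbb EJ(\mathbf x)\ge\sum_g\frac{n_g}{v^{-1}+\mathbb E\lambda_g}\ge\frac{\big(\sqrt{MN}/2+k\big)^2}{N+(M+k)/v}.
$$
The oracle can observe with effort $b$ and round to the nearest group value. Hence $\mathbb EJ^*(\mathbf x,b)\to0$ as $D\to\infty$, by dominated convergence. Now let $v\to\infty$. ∎

### C. Bayes and minimax optimality

From here on, $J$ refers to the policy of Theorem 1 with a fixed $\epsilon\le1/4$. The corollaries are proved in Appendix E.

**Corollary 1.** *If the components are i.i.d. with any law $G$, then*
$$
\mathbb EJ(\mathbf x)\le(1+\epsilon)NV(G,1-2\epsilon)+C\,\mathbb EK(\mathbf x). \tag{11}
$$
*In particular, let each component be $0$ with probability $1-p$ and be drawn from $F$ otherwise. Assume that $F$ is fixed, has finite variance and has no atom at $0$, that $p\le p_0<1$, and that $Np\to\infty$. Let $J^{\mathrm B}$ be the infimum of the expected error over linear policies that know $p$ and $F$ and have expected effort at most $N$. Then*
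$$
\limsup_{N\to\infty}\frac{\mathbb EJ(\mathbf x)}{J^{\mathrm B}}\le1+C'\epsilon,
$$
*where $C'$ depends only on $F$ and $p_0$.*

Thus knowing the prior, using compressive measurements and relaxing the budget to hold on average are together worth at most a factor $1+O(\epsilon)$.

**Corollary 2.** *Let $J^{\mathrm M}$ be the minimax error over $k$-sparse signals, among linear policies with expected effort at most $N$ on each such signal. If $k\to\infty$ and $k/N\to0$, then*
$$
\limsup_{N\to\infty}\ \sup_{\|\mathbf x\|_0\le k}\frac{J(\mathbf x)}{J^{\mathrm M}}\le\frac{1+\epsilon}{1-\epsilon}.
$$

### D. Error on the support

For squared error, the criterion of [3] is $J_{\mathrm s}(\mathbf x)=\mathbb E\sum_{i:x_i\ne0}(\hat x_i-x_i)^2$. Since $J_{\mathrm s}\le J$, our upper bounds apply to it. A policy that knows the prior may achieve a smaller $J_{\mathrm s}$ by ignoring errors at zero components. That advantage disappears from guarantees that hold for all signals and are stable under small perturbations.

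To see this, suppose that a policy satisfies $J_{\mathrm s}\le U$ on $\mathbb R^N$, with $U$ upper semicontinuous. The Kullback–Leibler divergence between its data under $\mathbf x$ and $\mathbf x'$ is at most $N\|\mathbf x-\mathbf x'\|_\infty^2/2$, so $J$ is lower semicontinuous. Since $J=J_{\mathrm s}$ on the dense set of signals without zeros, $J\le U$ everywhere.

For Bernoulli–Gaussian signals with amplitude variance $r$, uniform sensing with the known prior has support error $J^{\mathrm{na}}=Npr/(1+r)$ [3].

**Corollary 3.** *Let $F=\mathcal N(\mu,r)$. For fixed $p\in(0,1)$,*
$$
\liminf_{r\to\infty}\liminf_{N\to\infty}\frac{J^{\mathrm{na}}}{\mathbb EJ_{\mathrm s}(\mathbf x)}\ge\frac{1-2\epsilon}{(1+\epsilon)p}.
$$
*If instead $F$ is fixed with $r\ge1$, while $p\to0$ and $Np\to\infty$, then the lower limit of this gain is at least a positive absolute constant times $\sqrt r$.*

## V. Conclusion and future work

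For squared error, one policy nearly matches the best component-wise sequential rule on every signal. Beyond an arbitrarily small loss in error and budget, the worst-case cost of not knowing the distribution is of order $M+k^2/N$.

The constant $C_\epsilon$ from our proof is large, and we make no claim about performance at moderate $N$. Its true dependence on $\epsilon$ is open, as is the effect of limiting the number of stages. Other open directions are the powers $q\ne2$ of the error considered in [3], and a comparison with the stronger permutation-invariant oracle of [18].

## Appendix A. Proof of Lemma 1

Measuring amplitude in units of $c^{1/4}$ and effort in units of $c^{-1/2}$, we may assume $c=1$. Let $z=x-\delta$ and $a=\sqrt{2/\eta}$, so that the threshold at step $m$ is $2a/\sqrt{t_m}$.

Define the *overhead* to be $\sigma$, plus the squared error if the final observation is returned. A step $m$ that is reached contributes at most $2t_m$ to its mean, and the mean is always at most $4$.

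- If $|z|\le a$, each test fails with probability at most $a^{-2}\le1/4$. The mean overhead is at most $\sum_m2t_m4^{-m}=4\eta t$.
- If $|z|>a$, then (4) gives $\psi+t\ge\min\{a^2/2,\sqrt{2A}\}=1/\eta$.

In both cases the mean overhead is at most $4\eta(\psi+t)$.

It remains to show that $z^2\,\mathbb P(\delta\text{ is returned})\le(1+\eta)\psi$. If $tz^2\le\eta A$, this follows from (4). Otherwise $t_mz^2\ge16a^2$ for all $m$, so passing test $m$ requires $|n|\ge|z|\sqrt{t_m}/2$. By Chebyshev's inequality and (4),
$$
z^2\,\mathbb P(\delta\text{ is returned})\le\sum_m\frac4{t_m}=\frac8{\eta t}\le\frac{\eta A}{2t}\le\psi . \qquad ∎
$$

## Appendix B. Regularity of risk functions

Every function in $\mathcal F_c$ has a Lipschitz square root. Near a point where it is small, it is close to a parabola whose leading coefficient does not depend on the rule.

**Lemma 2.** *For all $\rho\in\mathcal F_c$ and $y,u\in\mathbb R$,*
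$$
|\rho'(y)|\le C\sqrt{\rho(y)}, \tag{B.1}
$$
$$
|\rho'(y+u)-\rho'(y)-2u|\le C\sqrt{\rho(y)}\,\big(c^{-1/4}|u|+c^{-1/2}u^2\big), \tag{B.2}
$$
$$
u^2\le2\rho(y+u)+C(1+u^4/c)\rho(y), \tag{B.3}
$$
$$
\rho(y+u)\le(1+\eta)\rho(y)+Cu^2 . \tag{B.4}
$$

*Proof.* Rescale so that $c=1$, and hence $\tau\le A$. Realize the observations as normalized increments of a Brownian motion $Y$ whose drift is the unknown value. Then $\tau$ is a stopping time, once the rule's randomization is included in the initial $\sigma$-field. Put
$$
x=y+u,\qquad B_t=Y_t-xt,\qquad \zeta=\psi_\tau(y-\delta)+\tau,\qquad a=\mathbb E_y\zeta=\rho(y).
$$
Note that $\tau\le\zeta\le C/\tau$.

Let $g(u)=\psi_\tau(y+u-\delta)+\tau-u^2$. By Girsanov's formula,
$$
\rho(x)-u^2=\mathbb E_y\big[g(u)\,e^{u(Y_\tau-y\tau)-u^2\tau/2}\big].
$$
Since $\tau$ is bounded and bounded away from zero, we may differentiate under the expectation:
$$
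\rho'(x)-2u=\mathbb E_x[g'(u)+g(u)B_\tau], \tag{B.5}
$$
$$
\rho''(x)-2=\mathbb E_x[g''(u)+2g'(u)B_\tau+g(u)(B_\tau^2-\tau)]. \tag{B.6}
$$

*Preliminary bounds.* Let $t_0=A/\max\{1,u^2\}$ and $\mathcal E=\{\tau\le t_0\}$. For $v>0$ define
$$
\Gamma_v=1+\sup_{t>0}\frac{|B_t|}{\sqrt v\,\big((t/v)^{1/4}+(t/v)^{3/4}\big)} .
$$
Under $\mathbb P_x$, the law of $\Gamma_v$ does not depend on $v$ and has all moments. Since $u^2t_0\le A$, the likelihood ratio at time $t_0$ also has bounded moments. Let $Z\ge0$ be determined by time $t_0$, and fix $\alpha\in(0,1)$. Two applications of Hölder's inequality give
$$
\mathbb E_x[Z^\alpha\Gamma_v^2]\le C(\mathbb E_yZ)^\alpha . \tag{B.7}
$$
From $\tau\le C/\zeta$ we get $\zeta|B_\tau|\le C\Gamma_{1/a}(\zeta^{3/4}a^{-1/4}+\zeta^{1/4}a^{1/4})$. So (B.7) yields
$$
\mathbb E_x[\zeta|B_\tau|;\mathcal E]\le C\sqrt a . \tag{B.8}
$$

Direct differentiation shows that $\sqrt{\psi_t}$ is 1-Lipschitz and that $|\psi_t''-2|\le6t\psi_t/A$. Hence $g(0)=\zeta$, $|g'(0)|\le2\sqrt\zeta$ and $|g''(w)|\le C\tau(\zeta+w^2)$. On $\mathcal E$ we have $\tau u^2\le A$, and integration gives
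$$
|g'(u)|\le C\sqrt\zeta\,(1+u^2),\qquad |g(u)|\le\zeta+C\sqrt\zeta\,(1+u^2)|u| . \tag{B.9}
$$
Taking $u=0$ in (B.5) and (B.8) proves (B.1), which implies (B.4).

*The case $|u|\le1$.* Here $\mathcal E$ is certain. We have $|g''(u)|\le C\sqrt\zeta$, $|B_\tau|\le C\Gamma_1\tau^{1/4}$ and $\zeta\sqrt\tau\le C\sqrt\zeta$. By (B.9), the integrand in (B.6) is at most $C\sqrt\zeta\,\Gamma_1^2$ in absolute value. Thus $|\rho''(x)-2|\le C\sqrt a$ by (B.7), and (B.2) follows by integration.

*The case $|u|>1$.* On $\mathcal E$ we have $|B_\tau|\le C\Gamma_{t_0}/|u|$. By (B.7)–(B.9), this event contributes at most $C\sqrt a\,u^2$ to (B.5) in absolute value.

On $\mathcal E^c$ we have $|g'(u)|\le4|u|$ and
$$
|(g(u)+u^2)B_\tau|\le C|B_\tau|/\tau\le C\Gamma_{t_0}|u| .
$$
For the remaining term, optional stopping gives $\mathbb E_x[u^2B_\tau;\mathcal E^c]=\mathbb E_x[u^2B_{t_0};\mathcal E^c]$, and $u^2|B_{t_0}|\le C\Gamma_{t_0}|u|$. By (B.7) and Markov's inequality, $\mathcal E^c$ contributes at most
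$$
C|u|\,\mathbb P_y(\tau>t_0)^{1/2}\le C\sqrt a\,u^2 .
$$
Together with (B.1), this proves (B.2).

Finally, integrating (B.2) and using (B.1) gives
$$
\rho(y+u)\ge u^2-C\sqrt a\,(|u|+|u|^3)\ge\tfrac12u^2-Ca(1+u^4),
$$
which is (B.3). ∎

## Appendix C. A local deviation bound

The next lemma bounds an offset process, a device used for squared loss in [19]. Its right side has no additive term. We write $\sum\rho$ for $\sum_{i=1}^n\rho(x_i)$.

**Lemma 3.** *Let $x_1,\dots,x_n$ lie in an interval of length $D\ge c^{1/4}$. Let $Z(f)$ be a random linear function of $(f(x_1),\dots,f(x_n))$. Assume that $\mathbb EZ(f)=0$ and $\mathbb EZ(f)^2\le\beta n\sum_i(f(x_i)-a)^2$ for all $f$ and all constants $a$. Then, for $0<\kappa\le1$ and any $\rho^*\in\mathcal F_c$,*
$$
\mathbb E\sup_{\rho\in\mathcal F_c}\Big[Z(\rho)-\kappa\sum\rho\Big]\le C\Big(\kappa+\frac{\beta D^4}{c\kappa}\Big)\sum\rho^* . \tag{C.1}
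$$

*Proof.* Note that $Z$ vanishes on constants. We first show that the left side is at most $C\beta nD^2/\kappa$.

Subdivide the interval dyadically. For a dyadic cell $I$ containing $n_I>0$ points, let $\rho_I$ be the minimum of $\rho$ over those points, and let $I'$ be its parent. Telescoping gives $Z(\rho)=\sum_IZ(1_I)(\rho_I-\rho_{I'})$, summed over cells of depth $j\ge1$. By (B.1), $0\le\rho_I-\rho_{I'}\le C|I|\sqrt{\rho_I}$. With $\kappa_j=\kappa2^{-j/2}/3$,
$$
Z(1_I)(\rho_I-\rho_{I'})\le\kappa_jn_I\rho_I+\frac{C|I|^2Z(1_I)^2}{\kappa_jn_I}.
$$
The first terms sum to at most $\kappa\sum\rho$. The second terms have total mean at most $C\beta nD^2\sum_j2^{-j}/\kappa_j\le C\beta nD^2/\kappa$, as claimed.

Now let $y$ minimize $\rho^*$ among the points, and put $u_i=x_i-y$ and $v=\sum_iu_i^2$. Summing (B.3) gives
$$
v\le C\sum\rho^*+C_0\,\rho^*(y)D^2v/c
$$
for a constant $C_0$. If $C_0\rho^*(y)D^2/c\ge1/2$, then $nD^2\le C(D^4/c)\sum\rho^*$, and the first bound proves (C.1). We may therefore assume that $v\le C\sum\rho^*$.

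For any $\rho\in\mathcal F_c$ and $|u|\le D$,
$$
\rho(y+u)=\rho(y)+\rho'(y)u+u^2+\int_0^D\big[e(w)1_{\{u>w\}}-e(-w)1_{\{u<-w\}}\big]dw,
$$
where $e(w)=\rho'(y+w)-\rho'(y)-2w$. By (B.2), $|e(w)|\le C\sqrt{\rho(y)/c}\,D|w|$ for $|w|\le D$. Regarding $Z$ as acting on functions of $u$, we get $Z(\rho)\le Z(u^2)+C\sqrt{\rho(y)}\,\Xi$, where
$$
\Xi=|Z(u)|+\frac D{\sqrt c}\int_0^Dw\big(|Z(1_{\{u>w\}})|+|Z(1_{\{u<-w\}})|\big)dw .
$$
At most $v/w^2$ points have $|u_i|>w$. Minkowski's inequality therefore gives $\mathbb E\Xi^2\le C\beta nvD^4/c$. Also $n\rho(y)\le2\sum\rho+Cv$ by (B.4). Hence
$$
Z(\rho)-\kappa\sum\rho\le Z(u^2)+C\kappa v+\frac{C\,\Xi^2}{\kappa n}.
$$
The right side does not depend on $\rho$, and $Z(u^2)$ has mean zero. Taking expectations proves (C.1). ∎

## Appendix D. Proof of Proposition 2

Write $L=L(c)$, fix $\rho^*\in\mathcal F_c$, and let $M,k$ attain the minimum in (3). By the definition of $\theta$ and by (5),
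$$
M\le\theta cN,\qquad k\le\sqrt{\theta c}\,N,\qquad cN\le L/\eta . \tag{D.1}
$$
For the analysis, generate labels for dead components as well. The labels at each level are then independent of the weights entering that level.

*1) Variance of the weights.* Each weight is a martingale over the levels, so $\mathbb EW_i=1$. Multinomial counts are negatively correlated, so $\mathbb E[W_iW_l]\le1$ at every level for $i\ne l$.

Let $N_i$ be the number of times that $i$ is drawn at a given level $j$. Define $\xi_{il}$ as the sum of $(W_lN_i-W_iN_l)/s_j$ over the levels at which $i$ and $l$ share a label, using the weights entering each level. The final weights satisfy
$$
\sum_i(W_i-1)f(x_i)=\sum_{i<l}\xi_{il}\big(f(x_i)-f(x_l)\big). \tag{D.2}
$$
Let $(a_{il})$ be a deterministic antisymmetric array. One label at level $j$ contributes to $\sum_{i<l}\xi_{il}a_{il}$ the average of $s_j$ conditionally independent copies of $\sum_lW_la_{il}$, with $i$ drawn in proportion to $W_i$. Each copy has mean zero by antisymmetry. By the Cauchy–Schwarz inequality, its second moment is at most $\sum_{i,l}W_iW_la_{il}^2$, summed within that label.

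Two components at distance $d$ share a label at level $j$ with probability at most $C(1+d/\ell_j)^{-6}$. Contributions from different labels and levels are uncorrelated. Thus
$$
\mathbb E\Big(\sum_{i<l}\xi_{il}a_{il}\Big)^2\le C\sum_{i<l}a_{il}^2\sum_j\frac1{s_j}\Big(1+\frac{|x_i-x_l|}{\ell_j}\Big)^{-6}. \tag{D.3}
$$

*2) A uniform comparison.* In this step, constants do not depend on $S$. For each pair $i<l$, let $m\ge0$ be least with $|x_i-x_l|\le\ell_m$. Since $w_j\le2^{|j-m|/4}w_m$, the inner sum in (D.3) is at most
$$
\frac CS\sum_j2^{-6\max\{m-j,0\}}16^{-j}w_j^2\le\frac{Cw_m^2}{S\,16^m}.
$$
Assign the pair to one interval $Q=[a\ell_m,(a+2)\ell_m)$, $a\in\mathbb Z$, that contains both of its values. Let $Z_Q(f)$ be minus the sum of the terms of (D.2) assigned to $Q$.

Apply Lemma 3 to the components in $Q$, with
$$
D=2\ell_m,\qquad \beta=\frac{Cw_m^2}{S\,16^m},\qquad \kappa=\frac{w_m}{\sqrt S}.
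$$
The factor on the right of (C.1) is at most $Cw_m/\sqrt S$. Each component lies in two intervals of each scale, and $\sum_mw_m$ is bounded by an absolute constant. Summing over $Q$ and choosing $S$ large, we obtain a random variable $\Delta$ such that
$$
(1-\eta)\sum_i\rho(x_i)\le\sum_iW_i\rho(x_i)+\Delta\quad\text{for all }\rho\in\mathcal F_c,\qquad \mathbb E\Delta\le\eta\sum_i\rho^*(x_i). \tag{D.4}
$$

*3) The final observations.* Let $U=\sum_i\sqrt{cW_i}$. The final observations use effort $U/c$, and $\mathbb E\sum_iW_i(z_i-x_i)^2=\mathbb EU$. We show that
$$
\mathbb EU\le C\sqrt\theta\,L . \tag{D.5}
$$

Fix a level and any set of components. Let $n_I$ count those whose value lies in cell $I$, and let $\nu_I$ be the expected number labeled $I$. The probability that a label is $d$ cells away from the true cell is at most $Ce^{-d}$. For fixed $\alpha\in(0,1)$, subadditivity of $t\mapsto t^\alpha$ gives
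$$
\sum_I\nu_I^\alpha\le C\sum_In_I^\alpha . \tag{D.6}
$$
At level $0$, at most $S$ components survive under each label $I$, and their total weight has mean $\nu_I$. The Cauchy–Schwarz and Jensen inequalities, together with (D.6), give $\mathbb EU\le C\sum_I\sqrt{cn_I}$.

The $k$ exceptional components contribute at most $k\sqrt c$ to this sum. Assign every other component to one of the $M$ unit intervals that contains it, and fix one such interval. Let $n_I$ now count only its components, and let $\rho_I\ge\eta c$ be the minimum of $\rho^*$ over those in $I$.

Suppose that two nonadjacent cells both have $\rho_I\le c/d^2$. Their minimizers are at distance $u\ge c^{1/4}$. Then (B.3) gives $u^2\le Cu^4/d^2$, so $u\ge d/C$. For $d\le\eta^{-1/2}$ there are consequently at most $C/d$ cells with $\rho_I\le c/d^2$. It follows that
$$
\sum_I\frac c{\rho_I}\le\int_0^{\eta^{-1/2}}2t\cdot\frac Ct\,dt\le C .
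$$
Write $\sqrt{cn_I}=\sqrt{n_I\rho_I}\sqrt{c/\rho_I}$ and apply the Cauchy–Schwarz inequality over all $M$ intervals. Taking the infimum over $\rho^*$ gives $\mathbb EU\le C(k\sqrt c+\sqrt{ML})$. Now (D.5) follows from (D.1).

*4) Quality of the rule.* Apply (D.4) to $\hat\rho$. Use (B.4) to pass from $x_i$ to $z_i$, compare $\hat\rho$ with $\rho^*$ at the points $z_i$, and use (B.4) to pass back. Since $\mathbb EW_i=1$,
$$
(1-\eta)\,\mathbb E\sum_i\hat\rho(x_i)\le\big((1+\eta)^3+\eta\big)\sum_i\rho^*(x_i)+C\,\mathbb EU .
$$
Take the infimum over $\rho^*$, and use (D.5) to choose $\theta_0$ so that the last term is at most $\eta L$. This gives the first claim.

*5) Effort.* The top level costs at most $N/\sqrt{cN}\le\sqrt\theta N$. Each survivor of a level $j\ge1$ costs $4\ell_j^{-2}$ at the next level. In total, the exceptional components therefore cost at most $Ck/\sqrt c\le C\sqrt\theta N$.

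The values of the other components occupy $m_j\le3M\max\{1,1/\ell_j\}$ cells at level $j$. By (D.6) and Hölder's inequality, their expected number of survivors is at most
$$
\sum_I\min\{s_j,\nu_I\}\le s_j^{1-\alpha}\sum_I\nu_I^\alpha\le CN^\alpha(s_jm_j)^{1-\alpha}.
$$

- If $\ell_j\le1$, then $s_jm_j\le C\theta N\ell_j^{5/2}$. With $\alpha=1/10$, the cost is at most $CN\theta^{9/10}\ell_j^{1/4}$.
- If $\ell_j>1$, then $s_jm_j\le C\theta N\ell_j^{9/2}$. With $\alpha=2/3$, the cost is at most $CN\theta^{1/3}\ell_j^{-1/2}$.

Both series are geometric. Adding $\mathbb EU/c$ and using (D.1) and (D.5), the expected effort is at most $C\theta^{1/3}L/c$. ∎

## Appendix E. Proofs of Corollaries 1–3

*Corollary 1.* Take a rule with mean effort at most $1-2\epsilon$ under $G$. If its effort would exceed $\sqrt N$, stop it and return one observation of effort $\epsilon\sqrt N/2$. This happens with probability at most $N^{-1/2}$. It adds at most $\epsilon/2$ to the mean effort and $2/(\epsilon N)$ to the error.

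By the Chernoff bound over $\mathbf x$, the modified rule has $T\le1-\epsilon$ except with probability $\exp(-\sqrt N/C)$. On that event we use (2). Hence $\mathbb EJ^*(\mathbf x,1-\epsilon)\le NV(G,1-2\epsilon)+C$, and (11) follows from (7).

For the spike-and-slab prior, three further facts are needed.

First, returning $0$ without observing, with probability $2\epsilon$, shows that
$$
V(G,1-2\epsilon)\le V(G,1)+2\epsilon p\int x^2\,dF .
$$

Second, covering $[-u,u]$ by unit intervals gives $\mathbb EK(\mathbf x)\le2u+2+Np\,F(|x|>u)^2$ for every $u>0$. Thus $\mathbb EK(\mathbf x)=o(Np)$.

Third,
$$
V(G,1)\ge a_0p \tag{E.1}
$$
for some $a_0>0$ depending only on $F$ and $p_0$. To see this, choose $a>0$ with $F(a\le|x|\le1/a)\ge1/2$, and let $t=4/(1-p_0)$. Any feasible rule has $\mathbb P_0(\tau>t)\le1/4$. If $\mathbb P_0(|\delta|>a/2)\ge1/4$, its error is at least $(1-p_0)a^2/16$. Otherwise the event $\{\tau\le t,\ |\delta|\le a/2\}$ has $\mathbb P_0$-probability at least $1/2$. By the Cauchy–Schwarz inequality, its $\mathbb P_x$-probability is at least $e^{-x^2t}/4$. The error is then at least $pa^2e^{-t/a^2}/32$.

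Since $J^{\mathrm B}\ge NV(G,1)$ by Proposition 1, these facts and (11) complete the proof. ∎

*Corollary 2.* Fix $\gamma\in(0,1/2)$ and let $b=(1-\epsilon)(1-2\gamma)$. By scaling, the minimax error at budget $bN$ is $J^{\mathrm M}/b$. Given a $k$-sparse $\mathbf x$, let $G'$ be the mixture of $G_{\mathbf x}$, with weight $1-\gamma$, and the point mass at $0$.

Apply the simulation of Proposition 1 to $G'$ and a nearly minimax policy of budget $bN$, with one change. If $k$ or more of the other components are nonzero, run $\mathrm{Check}(0,1,k/N)$ instead. This event is independent of the observed component and has probability $o(1)$, uniformly in $\mathbf x$. By Lemma 1, the check has mean error $O(k/N)$ and mean effort $O(1)$ under $G'$. Outside this event, the simulated signal is $k$-sparse.

Under $G'$, the resulting rule has error at most $(J^{\mathrm M}/b+o(k))/N$ and mean effort at most $b+o(1)$. Since $G_{\mathbf x}\le G'/(1-\gamma)$,
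$$
J^*(\mathbf x,1-\epsilon)\le\frac{J^{\mathrm M}}{(1-\gamma)b}+o(k).
$$
Applying this bound and (E.1) to a signal with $k$ ones shows that $k=O(J^{\mathrm M})$. Since $K(\mathbf x)\le1+k^2/N=o(k)$, the claim follows from (7) on letting $\gamma\to0$. ∎

*Corollary 3.* By (11) and $\mathbb EK(\mathbf x)=o(Np)$, it suffices to bound $V(G,1-2\epsilon)$. The density of $F$ is at most $r^{-1/2}$.

For fixed $p$, observe $y$ with a small fixed effort $\gamma$. Return $0$ if $|y|\le r^{1/8}$, and otherwise return a new observation of effort $(1-2\epsilon-2\gamma)/p$. As $r\to\infty$, the false alarm probability vanishes and missed components contribute $O(r^{-1/8})$ to the error. Letting $\gamma\to0$ gives $\limsup_rV(G,1-2\epsilon)\le p^2/(1-2\epsilon)$.

For $p\to0$, use $\mathrm{Check}(0,1,p^{3/2})$ with $\eta=1/20$. By Lemma 1, its mean effort is at most $1/5+3p^{1/4}$, and its error at $x=0$ is $o(p)$. Using fourth moments in the last step of Appendix A, it returns $0$ with probability at most $\min\{1,C/x^4\}$. Its error at $x$ is therefore at most $p^{3/4}+\min\{x^2,C/x^2\}$, with $C$ absolute. Integrating against $F$ gives $V(G,1-2\epsilon)\le p\,(Cr^{-1/2}+o(1))$. ∎
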